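\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{When Is the Nearest Structured Fisher Matrix\\ the Best Preconditioner?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-efficient optimizers can be designed by projecting the Fisher information matrix (FIM) onto a structured family in Frobenius norm and preconditioning with the inverse square root of the result. We determine the families for which this recipe is correct. For the closure of any cone of positive definite matrices, convex or not, we give a necessary and sufficient condition for the projection to minimize the AdaGrad bound within the family for every positive definite FIM. The condition is a matrix form of the greedy property of matroids. It makes the same projection optimal for every spectral Bregman divergence. If the resulting optimizer must also have sublinear regret against adversarial linear losses, we obtain a complete list: ordered sums of simple Jordan algebras, with an optional cone constraint on each summand of rank two. When the projection is computed exactly, the structures behind RACS, Shampoo, Eigen-Adam and SOAP fail both requirements. Finally, we repair the first failure for every structure. Given an oracle for Frobenius fits by the structure's spectral projectors, $O(\epsilon^{-1/2}\log(2d/\epsilon))$ calls in dimension $d$ yield a preconditioner, generally outside the structure, whose bound is within $1+\epsilon$ of the best member's.
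\end{abstract}

\section{Introduction}
Large models leave little memory for the optimizer, so practical preconditioners are diagonal, block diagonal, Kronecker factored or of low rank. \citet{gong} organized these choices into one recipe. One fixes a structure, finds its member nearest to the Fisher information matrix (FIM) in Frobenius norm, and multiplies the gradient by the inverse square root of that member. The recipe recovers Adam, normalization and whitening. Approximate solutions give Shampoo \citep{shampoo}, Eigen-Adam and SOAP \citep{soap}, and the same viewpoint led to the optimizers RACS and Alice.

The recipe rests on an unproved premise: that the member nearest to the FIM is a good one to optimize with. A larger structure always has a smaller Frobenius error. Convergence bounds, however, depend on the inverse of the approximation, and hence on small eigenvalues that the Frobenius norm barely sees. Later work replaces this norm by other divergences and finds that the choice matters \citep{klshampoo,liu1,liu2}. For which structures is the premise true?

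We answer this question for arbitrary cones of preconditioners, with no convexity or smoothness assumption. A preconditioner is judged by the bound that AdaGrad minimizes, and we call a structure \emph{exact} if the nearest member always minimizes that bound. Jordan algebras and isotonic cones are classical examples of this behavior, and some non-convex structures share it. Our main theorem says that one mechanism accounts for every example.

We then ask that the optimizer also have sublinear regret. The two requirements together leave a list of structures that can be written down. Throughout, we study exact Frobenius minimizers. Our negative results concern this design principle and make no claim about the empirical performance of the implemented optimizers.

The results are as follows.
\begin{itemize}
\item A structure is exact if and only if it is determined by its spectral projectors and the best projectors at different scales can be chosen nested. Agreement of the Frobenius norm with any one of the AdaGrad, Kullback--Leibler or von Neumann criteria forces agreement with all spectral Bregman divergences (Theorem~\ref{thm:exact}).
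\item A structure is exact and has sublinear adversarial regret if and only if it is an ordered Jordan cone (Theorem~\ref{thm:list}). For damping-invariant structures, a dimension lower bound persists when exactness is relaxed to any finite ratio (Proposition~\ref{prop:dim}).
\item The recipe loses an unbounded factor for the RACS and Kronecker structures. For Eigen-Adam it can lose a factor approaching $\sqrt m$ against plain Adam, on layers with $m$ rows ($m$ a power of two) and sufficiently many columns (Proposition~\ref{prop:bad}).
\item For every structure, an oracle for Frobenius fits at single scales yields a sum of residual updates within $1+\epsilon$ of the best member (Theorem~\ref{thm:layer}).
\end{itemize}

\section{Preliminaries}
\subsection{Notation and setup}
Let $\Sym^d$ be the real symmetric $d\times d$ matrices, with $\ip{A}{B}=\tr AB$ and Frobenius norm $\|\cdot\|$. For a layer with $m\times n$ weights, $d=mn$ and columns are stacked. Scalar functions act on matrices through their eigenvalues. The projectors $\one{S>\lambda}$, $\lambda>0$, are the \emph{level projectors} of $S$. For $S\succeq0$ they satisfy $S=\int_0^\infty\one{S>\lambda}\,d\lambda$.

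A \emph{structure} $\cH$ is the closure of a non-empty set of positive definite matrices that is closed under positive scaling. Its positive definite part is $\cH^\circ$. The set of points of $\cH$ nearest to $X\in\Sym^d$ is $\Pi(X)$. We call $\cH$ \emph{damping-invariant} if $S+tI\in\cH$ whenever $S\in\cH$, $t\in\R$ and $S+tI\succeq0$.

\subsection{Fisher approximation and the AdaGrad bound}
Given the FIM $F=\E[gg^T]\succ0$, the recipe takes $S\in\Pi(F)$ and steps along $-S^{-1/2}g$. We measure this choice by
\begin{equation}\label{eq:B}
B(F,S)=\tr S^{1/2}+\ip{F}{S^{-1/2}},
\end{equation}
with $B=\infty$ for singular $S$. This is the objective that defines AdaGrad and its structured variants \citep{duchi,adareg,xie}. For a convex loss whose stochastic gradients have second moment at most $F$, the average of $T$ steps of size $R/\sqrt T$ has expected error at most $RB(F,S)/(2\sqrt T)$. Here $R$ bounds the initial Euclidean distance to a minimizer, or the $\ell_\infty$ distance if $S$ is diagonal.

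\begin{definition}
A structure is \emph{exact} if, for every $F\succ0$, some point of $\Pi(F)$ minimizes $B(F,\cdot)$ over $\cH$. Its \emph{ratio} is the supremum of $B(F,S)/\inf_{\cH}B(F,\cdot)$ over $F\succ0$ and $S\in\Pi(F)$.
\end{definition}

For a convex $\phi\in C^2(0,\infty)$, the spectral Bregman divergence is
\[
D_\phi(F,S)=\tr\phi(F)-\tr\phi(S)-\ip{\phi'(S)}{F-S}.
\]
The choice $\phi(x)=x^2$ gives $\|F-S\|^2$, and $\phi(x)=-2\sqrt x$ gives $B(F,S)-2\tr F^{1/2}$. Let $\phi_p$ satisfy $\phi_p''(x)=x^{-p}$. Up to constants, $p=1$, $3/2$ and $2$ give the von Neumann, AdaGrad and Gaussian Kullback--Leibler criteria.

\section{Exact structures}
\begin{table}[h]
\centering
\caption{The recipe with exact projection, for $m,n\ge2$. The last two ratios are suprema over $n$, with $m$ a power of two. Regret is defined in Section~\ref{sec:list}.}
\medskip
\begin{tabular}{llcc}
\toprule
Optimizer & Structure & Ratio & No regret\\
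\midrule
Adam & diagonal & $1$ & yes\\
Normalization & $A\otimes I_m$, $A$ diagonal & $1$ & yes\\
Whitening & $I_n\otimes M$ & $1$ & yes\\
Low-rank whitening & $I_n\otimes(sI+L)$, $\operatorname{rank}L\le r$, $1\le r\le m-2$ & $1$ & no\\
RACS & $A\otimes M$, both diagonal & $\infty$ & no\\
Shampoo & $A\otimes M$ & $\infty$ & no\\
Eigen-Adam & $(I_n\otimes U)D(I_n\otimes U)^T$ & $\sqrt m$ & no\\
SOAP & $(V\otimes U)D(V\otimes U)^T$ & $\ge\sqrt m$ & no\\
\bottomrule
\end{tabular}
\end{table}

In the table, $U,V$ are orthogonal, $D\succeq0$ is diagonal, $A,M,L\succeq0$ and $s\ge0$. All proofs are in Appendix~\ref{app:proof}.

\subsection{Level problems: one Frobenius fit per scale}
Let $\cP$ be the closure of the set of level projectors of members of $\cH$. It contains $0$ and $I$. The \emph{level problem} at $\lambda>0$ is
\begin{equation}\label{eq:level}
\min_{P\in\cP}\ \ell_\lambda(F,P),\qquad
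\ell_\lambda(F,P)=\ip{F}{I-P}+\lambda\tr P .
\end{equation}
It trades the expected squared residual $\E|g-Pg|^2$ against the rank of $P$. It is itself a Frobenius fit, because $\|F-2\lambda P\|^2=\|F\|^2-4\lambda\tr F+4\lambda\ell_\lambda(F,P)$.

\subsection{Nested levels: the condition for exactness}
\begin{theorem}[Characterization]\label{thm:exact}
Let $\cH$ be any structure and fix $p>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $F\succ0$, some point of $\Pi(F)$ lies in $\cH^\circ$ and minimizes $D_{\phi_p}(F,\cdot)$ over $\cH^\circ$.
\item[(b)] For every $F\succ0$, every point of $\Pi(F)$ lies in $\cH^\circ$ and minimizes $D_\phi(F,\cdot)$ over $\cH^\circ$ for every convex $\phi\in C^2(0,\infty)$.
\item[(c)] $\cH$ contains every $S\succeq0$ whose level projectors lie in $\cP$. Moreover, for every $F\succ0$ the level problems have solutions $P_\lambda$ with $P_\lambda\succeq P_\mu$ whenever $\lambda<\mu$.
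\end{enumerate}
In particular, taking $p=3/2$, a structure is exact if and only if (c) holds.
\end{theorem}

That (c) implies (b) follows from a standard integral representation of $D_\phi$. The substance is that (a) implies (c). Agreement of two optimality conditions forces $\cH$ to be invariant under a sequence of flows, and eventually under damping. Damping then turns one divergence into a family rich enough to isolate each level.

Tuning the learning rate does not enlarge the class, at least among damping-invariant structures.

\begin{proposition}[Tuned learning rate]\label{prop:tune}
Let $\cH$ be damping-invariant. If for every $F\succ0$ a positive multiple of some point of $\Pi(F)$ minimizes $B(F,\cdot)$ over $\cH$, then $\cH$ is exact.
\end{proposition}

Every ray through a point of $\cH^\circ$ is a structure. So a damping-invariant structure always does at least as well as each structure it generalizes, with learning rates tuned, precisely when it satisfies (c).

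\subsection{Low rank and sparsity: exactness without convexity}
\begin{proposition}[Non-convex examples]\label{prop:good}
The following structures are exact:
\begin{enumerate}
\item[(i)] $\{I_n\otimes(sI_m+L): s\ge0,\ L\succeq0,\ \operatorname{rank}L\le r\}$, for any $r$;
\item[(ii)] $\{sI+\operatorname{Diag}(z): s\ge0,\ z\ge0,\ \operatorname{supp}z\text{ independent}\}$, for any matroid on the coordinates.
\end{enumerate}
\end{proposition}
Structure (i) keeps a leading subspace and rescales its complement. It is a version of the structure behind Alice in which all columns share their scales.

\subsection{RACS, Eigen-Adam and SOAP: the size of the loss}
\begin{proposition}[Generality can hurt]\label{prop:bad}
Let $m,n\ge2$.
\begin{enumerate}
\item[(i)] The RACS and Kronecker structures have infinite ratio.
\item[(ii)] The Eigen-Adam structure has ratio at most $\sqrt m$. If $m$ is a power of two, there are FIMs with $n\to\infty$ for which every nearest Eigen-Adam or SOAP matrix has bound at least $\sqrt m-o(1)$ times that of the nearest diagonal matrix. The same holds for Eigen-Adam in the eigenbasis of $\E[GG^T]$, where $G$ is the matrix gradient.
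\end{enumerate}
These lower bounds persist if the chosen matrix is optimally rescaled.
\end{proposition}

\section{Ordered Jordan cones: exact structures with no regret}\label{sec:list}
An optimizer applies the recipe to a changing FIM. Fix a learning rate $\eta>0$, a damping $\delta>0$ and any rule for breaking ties. On a compact convex set $\mathcal X\subset\R^d$, consider
\begin{equation}\label{eq:opt}
\begin{gathered}
S_t\in\Pi\Big(\frac1t\sum_{s\le t}g_sg_s^T\Big),\qquad H_t=(S_t+\delta I)^{1/2},\\
x_{t+1}=\arg\min_{x\in\mathcal X}\ g_t^Tx+\frac{\sqrt t}{2\eta}(x-x_t)^TH_t(x-x_t).
\end{gathered}
\end{equation}
We say that $\cH$ has \emph{no regret} if $\max_{u\in\mathcal X}\sum_{t\le T}g_t^T(x_t-u)\le o(T)$ for every such $\mathcal X$ and every bounded sequence $(g_t)$.

\begin{theorem}[Regret and convexity]\label{thm:regret}
Every convex structure has regret $O(\sqrt T)$. Conversely, suppose that some $F\succeq0$ has two distinct nearest points whose ranges lie in the range of $F$. Then some bounded sequence gives regret $\Omega(T)$ on a line segment. In particular, a damping-invariant structure has no regret if and only if it is convex.
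\end{theorem}

We can now list the structures that meet both requirements. A \emph{Jordan algebra} is a subspace of $\Sym^d$ that contains $I$ and is closed under squaring. It is a direct sum $J_1\oplus\dots\oplus J_q$ of simple ideals, whose units $E_a$ are mutually orthogonal projectors summing to $I$. Each $J_a$ has one of three types \citep{faraut}:
\begin{itemize}
\item the scalars $\R E_a$;
\item a spin factor $\R E_a\oplus V_a$, where $V_a$ is a Euclidean space of dimension at least two and $X^2=|X|^2E_a$ for $X\in V_a$;
\item a copy of the Hermitian $r\times r$ matrices over the reals, complex numbers or quaternions, with $r\ge3$.
\end{itemize}
We write $S=\sum_aS_a$ and take the eigenvalues of $S_a$ on the range of $E_a$.

\begin{definition}
Choose a Jordan algebra, a strict partial order $\lhd$ on its simple ideals, and for each spin factor a closed convex cone $K_a\subseteq V_a$ with non-empty interior. The \emph{ordered Jordan cone} consists of all $S\succeq0$ in the algebra such that $\lambda_{\max}(S_a)\le\lambda_{\min}(S_b)$ whenever $a\lhd b$, and $S_a\in\R E_a+K_a$ for each spin factor.
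\end{definition}

\begin{theorem}[Classification]\label{thm:list}
A structure is exact and has no regret if and only if it is an ordered Jordan cone.
\end{theorem}

The list includes Adam, normalization, whitening and general block diagonal matrices. It also includes diagonal preconditioners constrained to be monotone in a fixed order of the coordinates.

\citet{gong} recommend structures that combine the strengths of simple ones with few extra parameters. The next result limits this program even if any finite ratio is acceptable.

\begin{proposition}[Cost of combining structures]\label{prop:dim}
Let $\cH$ be damping-invariant, with no regret and finite ratio. Then $\cH$ is a convex cone, and its dimension is at least
\begin{enumerate}
\item[(i)] $mn$, if it contains row and column normalization;
\item[(ii)] $nm(m+1)/2$, if it contains column normalization and whitening;
\item[(iii)] $m(m+1)n(n+1)/4$, if it contains left and right whitening.
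\end{enumerate}
\end{proposition}
RACS, Eigen-Adam and SOAP contain these three pairs, respectively.

\section{Layered compensation: a repair for every structure}
By Theorem~\ref{thm:exact}, the recipe fails when the solutions of the level problems cannot be assembled into one member of $\cH$. We can still use them, by adding their residuals.

Fix $\epsilon\in(0,1]$ and $F\succ0$. Set $h_j=(1+\sqrt\epsilon)^j\epsilon\sqrt{\tr F}/(2d)$, and let $J$ be the first index with $h_J\ge2\sqrt{\tr F}/\epsilon$. Then $J=O(\epsilon^{-1/2}\log(2d/\epsilon))$. For $1\le j\le J$, put $\lambda_j=h_{j-1}h_j$ and $w_j=h_{j-1}^{-1}-h_j^{-1}$. Given $P_1,\dots,P_J\in\cP$, the update direction is $-Kg$, where
\begin{equation}\label{eq:K}
Kg=\frac{g}{h_J}+\sum_{j=1}^Jw_j\,(g-P_jg).
\end{equation}

\begin{theorem}[Layered compensation]\label{thm:layer}
Let $\cH$ be any structure. If each $P_j$ solves the level problem at $\lambda_j$ within a factor $\alpha\ge1$, then
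\[
B(F,K^{-2})\le\alpha(1+\epsilon)\inf_{S\in\cH}B(F,S).
\]
\end{theorem}

The projectors need not be nested or commute, and applying $K$ requires no inversion. Each summand of \eqref{eq:K} is a scaled residual, as is the compensation term of Alice. The matrix $K^{-2}$ generally lies outside $\cH$ and takes $J$ projectors to store. The theorem is a reduction to \eqref{eq:level}, and we do not claim that \eqref{eq:level} is tractable for every structure.

\section{Related Work}
\paragraph{Optimizers from structured approximation}
The recipe and the structures we test come from \citet{gong}. The objective \eqref{eq:B} is that of \citet{adareg}. \citet{xie} prove regret bounds for its minimizer over matrix subalgebras and show that their monotonicity condition fails for Kronecker and tridiagonal families. \citet{klshampoo} and \citet{liu1,liu2} compare divergences for Kronecker-factored optimizers, and \citet{li} compares a metric projection with condition number minimization. These works give sufficient conditions or treat particular families, whereas Theorems~\ref{thm:exact} and~\ref{thm:list} are equivalences over all structures. The lower bound in Theorem~\ref{thm:regret} uses the drift caused by alternating step sizes, as in \citet{reddi}. Here the alternation comes from a discontinuity of the projection, with no exponential averaging.

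\paragraph{Projections that do not depend on the divergence}
Several of our positive cases are classical. Jordan algebras are the linear covariance models studied by \citet{seely} and \citet{jensen}. For linear structures, the necessity of the Jordan property follows from the theory of positive projections \citep{effros}. Isotonic regression minimizes all separable Bregman divergences at once \citep{barlow}, and the level-set explanation appears in \citet{ehm} and \citet{jmz}. Proposition~\ref{prop:good} is close to probabilistic PCA \citep{tipping} and uses the greedy algorithm for matroids \citep{edmonds}. \citet{besnard} classified convex cones closed under increasing functions that span the Hermitian part of a finite-dimensional $C^*$-algebra. The last step of Theorem~\ref{thm:list} is the real Jordan analogue of his theorem, and we prove it directly. To our knowledge, the converse in Theorem~\ref{thm:exact}, for cones with no convexity or smoothness, is new.

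\section{Conclusion}
Frobenius approximation of the FIM minimizes the AdaGrad bound exactly when its structure can be optimized one level at a time. In that case no other spectral Bregman divergence can improve on it. Adding the requirement of sublinear regret leaves the ordered Jordan cones. For all other structures, fitting the levels separately recovers the best bound up to $1+\epsilon$.

Our comparisons use the bound \eqref{eq:B}, which need not be tight on a given loss, and our regret lower bound uses adversarial gradients. For non-convex exact structures we give a criterion but no explicit list. Finding efficient approximate solvers for the level problems of Eigen-Adam and SOAP also remains open.

\appendix
\section{Background}
Besides the decomposition of Jordan algebras in Section~\ref{sec:list}, we use four published results.

\paragraph{Invariance under flows} \citep{bony}. Let $A$ be relatively closed in an open subset $\Omega$ of a Euclidean space, and let $Z$ be a locally Lipschitz vector field on $\Omega$. Suppose that $\ip{Z(a)}{\nu}=0$ whenever $a\in A$ and the open ball of radius $|\nu|$ about $a+\nu$ lies in $\Omega\setminus A$. Then every integral curve of $Z$ that meets $A$ lies in $A$.

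\paragraph{Chain rule} (\citealp[Section 6.3]{evans}; \citealp[Theorem 3.96]{afp}). The gradient $u$ of a finite convex function on an open convex set has locally bounded variation. Its distributional derivative is $Du=A\mu$, with $\mu$ a positive measure and $A$ positive semidefinite $\mu$-almost everywhere. If $\Psi$ is Lipschitz and $C^1$, then $D(\Psi\circ u)=LA\mu$. Here $L$ is the average of the Jacobian of $\Psi$ over the segment joining the two one-sided values of $u$, which coincide away from jumps.

\paragraph{Unique nearest points} \citep{motzkin}. A non-empty closed subset of a Euclidean space is convex if every point of the space has a unique nearest point in it.

\paragraph{Automorphisms} \citep[Chapter IV]{faraut}. The identity component of the automorphism group of a simple Euclidean Jordan algebra is a connected Lie group that acts transitively on the minimal nonzero projectors.

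\section{Theory and proof}\label{app:proof}
We start with two lemmas.

\begin{lemma}[Level representation]\label{lem:level}
For $F,S\succ0$ and convex $\phi\in C^2(0,\infty)$,
\begin{equation}\label{eq:cake}
D_\phi(F,S)=\int_0^\infty\phi''(\lambda)\big[\ell_\lambda(F,\one{S>\lambda})-\tr\min(F,\lambda)\big]\,d\lambda .
\end{equation}
For $\phi(x)=x^2$ this also holds for singular $S\succeq0$. Call $S\in\cH$ \emph{level-optimal} if $\one{S>\lambda}$ solves \eqref{eq:level} for almost every $\lambda$. If such an $S$ exists, then $\Pi(F)$ is the set of level-optimal members. Each of them is positive definite and minimizes every $D_\phi(F,\cdot)$ over $\cH^\circ$.
\end{lemma}
\begin{proof}
For scalars $x,s$, the bracket equals $|x-\lambda|$ between $x$ and $s$ and vanishes elsewhere, so \eqref{eq:cake} is Taylor's formula. For matrices, sum the scalar identity over pairs of eigenvalues of $F$ and $S$, weighted by the squared inner products of their eigenvectors.

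A level-optimal member minimizes the integrand almost everywhere. This gives the claims about minimizers, since $\phi''=2$ for the Frobenius norm. Among all projectors, $\one{F>\lambda}$ minimizes $\ell_\lambda(F,\cdot)$, uniquely when $\lambda$ is not an eigenvalue of $F$. For $\lambda<\lambda_{\min}(F)$ this minimizer is $I\in\cP$, so a level-optimal member is positive definite.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $S_0$ be a point of a closed set nearest to $X$, and let $0<\theta\le1$. Every point $S$ of the set nearest to $X+\theta(S_0-X)+E$ satisfies $\|S-S_0\|\le2\|E\|/\theta$.
\end{lemma}
\begin{proof}
The function $Y\mapsto\|Y-S\|^2-\|Y-S_0\|^2$ is affine with gradient $2(S_0-S)$. It is nonnegative at $X$ and equals $\|S-S_0\|^2$ at $S_0$. At $X+\theta(S_0-X)+E$ it is therefore at least $\theta\|S-S_0\|^2-2\|E\|\|S-S_0\|$. It is also nonpositive there.
\end{proof}

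\subsection{Proof of Theorem~\ref{thm:exact}}
Clearly (b) implies (a). Assume (c). The nested family $P_\lambda$ takes finitely many values and vanishes for $\lambda>\lambda_{\max}(F)$. Hence $S=\int_0^\infty P_\lambda\,d\lambda$ has its level projectors in $\cP$, lies in $\cH$, and is level-optimal. Lemma~\ref{lem:level} gives (b).

Now assume (a). Write $\phi=\phi_p$, and let $\Omega$ be the open cone of positive definite matrices.

\paragraph{Step 1: the error is orthogonal to every function of the projection.}
Call $(S,N)$ a \emph{normal pair} if $S\in\cH^\circ$ and $S\in\Pi(S+N)$. Let $\mathcal V$ be the set of smooth $f:(0,\infty)\to\R$ with $\ip{N}{f(S)}=0$ for all normal pairs. Since $\cH$ is closed under scaling, $f(x)=x$ belongs to $\mathcal V$.

Let $f\in\mathcal V$. Apply Bony's theorem to $A=\cH^\circ$ and $Z(S)=f(S)$. The solution of $\dot S=f(S)$ through any point of $\cH^\circ$ stays in $\cH^\circ$, in both time directions, as long as it exists in $\Omega$. This flow fixes the eigenprojectors and moves each eigenvalue by $\dot s=f(s)$.

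Take a normal pair and put $F=S+\theta N$, with $\theta\in(0,1)$ so small that $F\succ0$. Lemma~\ref{lem:stab} gives $\Pi(F)=\{S\}$. By (a), $S$ minimizes $D_\phi(F,\cdot)$ over $\cH^\circ$. Differentiating along the flow,
\[
0=-\ip{F-S}{\phi''(S)f(S)}=-\theta\ip{N}{S^{-p}f(S)}.
\]
Thus $x^{-p}f\in\mathcal V$, and by induction $x^{1-kp}\in\mathcal V$ for all integers $k\ge0$. By the Vandermonde determinant, these functions span all functions on any finite subset of $(0,\infty)$. Therefore
\begin{equation}\label{eq:orth}
\ip{N}{f(S)}=0\quad\text{for every normal pair and every function }f.
\end{equation}

\paragraph{Step 2: the projection commutes with damping.}
By \eqref{eq:orth}, the constant function $1$ lies in $\mathcal V$. Its flow is $S+tI$. Taking limits shows that $\cH$ is damping-invariant. The set
\[
\cC=\cH+\R I=\{X: X-\lambda_{\min}(X)I\in\cH\}
\]
is closed, and its positive semidefinite part is $\cH$.

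Let $S$ be a point of $\cC$ nearest to $F\succ0$. For large $t$, $(S+tI,F-S)$ is a normal pair. By \eqref{eq:orth}, an eigenvalue of $S$ with eigenprojector $E$ equals $\ip{F}{E}/\tr E$. Hence
\begin{equation}\label{eq:spec}
\lambda_{\min}(F)I\preceq S\preceq\lambda_{\max}(F)I .
\end{equation}
So the points nearest to $F$ in $\cC$ and in $\cH$ are the same. It follows that $\Pi(F+tI)=\Pi(F)+tI$ for $t>0$.

\paragraph{Step 3: increasing functions of the projection are monotone fields.}
The function $\psi(F)=\max_{S\in\cH}\big(\ip{F}{S}-\frac12\|S\|^2\big)$ is finite and convex, and each point of $\Pi(F)$ is a subgradient at $F$. Hence the set $\Omega_1$ of $F\in\Omega$ with a unique nearest point $S(F)$ has full measure in $\Omega$, and $S(\cdot)=\nabla\psi$ almost everywhere. By compactness, $S(\cdot)$ is continuous on $\Omega_1$.

For $t>0$, define
\[
\psi_t(F)=\sup_{T\in\cH^\circ}\big(\tr\phi(T)+\ip{\phi'(T)}{F+tI-T}\big).
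\]
This function is convex on $\Omega$ and at most $\tr\phi(F+tI)$. For $F\in\Omega_1$, Step 2 and (a) show that the supremum is attained at $T=S(F)+tI$. So $\phi'(S(F)+tI)=\nabla\psi_t(F)$ almost everywhere. In particular, for $f=\phi'(\cdot+t)$ the field $F\mapsto f(S(F))$ has a symmetric distributional derivative.

These functions $f$ span a dense subspace of $C[a,b]$ for any $0<a<b$. Indeed, if a signed measure $\nu$ annihilates all of them, differentiation in $t$ gives $\int(x+t)^{-p}d\nu(x)=0$ for all $t>0$. Expanding in powers of $1/t$ shows that all moments of $\nu$ vanish, so $\nu=0$.

Symmetry of the distributional derivative survives linear combinations and locally uniform limits. By \eqref{eq:spec}, the spectrum of $S(F)$ stays in some $[a,b]$ on each compact subset of $\Omega$. Hence $f(S(\cdot))$ has a symmetric derivative for every continuous $f$.

Now let $f:\R\to\R$ be smooth and nondecreasing, with $f'$ compactly supported. The derivative of the map $X\mapsto f(X)$ multiplies entries, in an eigenbasis of $X$, by divided differences of $f$. It is therefore a positive semidefinite operator on $\Sym^d$. The chain rule gives $D[f(S(\cdot))]=LA\mu$, with $L$ and $A$ both positive semidefinite. Such a product has nonnegative eigenvalues. We have shown that it is symmetric $\mu$-almost everywhere, so it is positive semidefinite. Mollifying and integrating along segments gives
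\begin{equation}\label{eq:mono}
\ip{F-F'}{f(S(F))-f(S(F'))}\ge0
\end{equation}
for almost all $F,F'\in\Omega$. By continuity, it holds for all $F,F'\in\Omega_1$.

\paragraph{Step 4: the projection solves every level problem.}
Let $F\in\Omega_1$ and $\lambda>0$, and let $P=\one{T>\mu}$ with $T\in\cH$. For small $\theta>0$, the matrix $F'=\lambda I+\theta(T-\mu I)$ lies in $\cH^\circ$ by Step 2. Thus $F'\in\Omega_1$, $S(F')=F'$ and $\one{F'>\lambda}=P$. Choose $f$ in \eqref{eq:mono} to agree with $\one{x>\lambda}$ on the spectra of $S(F)$ and $F'$, and then let $\theta\to0$. We obtain
\[
\ip{F-\lambda I}{\one{S(F)>\lambda}-P}\ge0 .
\]
This says $\ell_\lambda(F,\one{S(F)>\lambda})\le\ell_\lambda(F,P)$, and it extends to all $P\in\cP$ by closure.

For general $F\succ0$ and $S\in\Pi(F)$, apply this to $F+\theta(S-F)$, whose unique nearest point is $S$, and let $\theta\to0$. The level projectors of $S$ are thus nested solutions of the level problems.

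Finally, suppose that all level projectors of $F\succ0$ lie in $\cP$. They are then the unique solutions for all but finitely many $\lambda$. So every $S\in\Pi(F)$ equals $F$, and $F\in\cH$. For singular $F$, apply this to $F+tI$ and let $t\to0$. This proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:tune}}
The optimally rescaled bound is $\min_{c>0}B(F,cS)=2\big(\tr S^{1/2}\,\ip{F}{S^{-1/2}}\big)^{1/2}$. Let $S$ be a point of $\cC=\cH+\R I$ nearest to $F\succ0$, and put $N=(F-S)/2$. Then $\tr N=0$. For large $t$, Lemma~\ref{lem:stab} gives $\Pi(S+tI+N)=\{S+tI\}$.

Set $a(u)=\ip{N}{(S+uI)^{-1/2}}$ and $b(u)=\tr(S+uI)^{1/2}$. By hypothesis, $u=t$ minimizes
\[
b(u)\,\ip{S+tI+N}{(S+uI)^{-1/2}}=b(u)\big[b(u)+a(u)+2(t-u)b'(u)\big].
\]
The derivative at $u=t$ is $(ab)'(t)$, so $ab$ is constant for large $t$. Since $a(t)=O(t^{-3/2})$ and $b(t)=O(t^{1/2})$, we get $a(t)=0$ for large $t$.

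Expanding in $1/t$ shows that $N$ is orthogonal to every power of $S$, and hence to every function of $S$. As in \eqref{eq:spec}, $S\succ0$, so the nearest points in $\cC$ and in $\cH$ agree. Each satisfies $\ip{F}{S^{-1/2}}=\tr S^{1/2}$, so its best multiple is itself. \qed

\subsection{Proof of Proposition~\ref{prop:good}}
In both cases $\cP=\cP_0\cup\{I\}$. In (i), $\cP_0$ consists of the projectors $I_n\otimes P$ with $\operatorname{rank}P\le r$. In (ii), it consists of the coordinate projectors of independent sets. The first half of (c) is immediate.

In (i), let $\bar F$ be the mean of the diagonal $m\times m$ blocks of $F$, and fix its top $r$ eigenvectors. By Ky Fan's principle, those with eigenvalue above $\lambda$ give a minimizer of $\ell_\lambda$ over $\cP_0$. In (ii), fix a greedy basis for the weights $F_{ii}$. Its elements of weight above $\lambda$ give a minimizer over $\cP_0$. Both families are nested.

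Moreover, $\min_{P\in\cP_0}\ell_\lambda(F,P)-\ell_\lambda(F,I)=\min_{P\in\cP_0}\ip{F-\lambda I}{I-P}$ is nonincreasing in $\lambda$. So $I$ is optimal on an initial interval, and the nested family is optimal afterwards. \qed

\subsection{Proof of Proposition~\ref{prop:bad}}
(i) Put $Z_i=e_ie_i^T\otimes e_ie_i^T$. Rearranging entries turns Kronecker approximation into rank-one approximation \citep{vanloan}. Hence $2Z_1$ is the unique point nearest to $2Z_1+Z_2$ in either structure. Let $F=2Z_1+Z_2+\tau I$ and $\tau\to0$. Every $S\in\Pi(F)$ tends to $2Z_1$. If $S$ is nonsingular, then with $x=e_2\otimes e_2$,
\[
\ip{F}{S^{-1/2}}\ge x^TS^{-1/2}x\ge(x^TSx)^{-1/2}\to\infty .
\]
Meanwhile $\tr S^{1/2}\to\sqrt2$ and $B(F,I)$ stays bounded. The ratio is therefore unbounded, even after rescaling.

(ii) Let $F_i$ be the diagonal $m\times m$ blocks of $F$. For a fixed basis $U=(u_j)$, the nearest Eigen-Adam matrix has eigenvalues $u_j^TF_iu_j$. Its bound, which rescaling cannot improve, is
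\[
2\sum_{i,j}(u_j^TF_iu_j)^{1/2}\le2\sqrt m\sum_i(\tr F_i)^{1/2}.
\]
Every block diagonal $S$ has $B(F,S)\ge2\sum_i\tr F_i^{1/2}\ge2\sum_i(\tr F_i)^{1/2}$. This proves the upper bound.

For the lower bound, let $y_1,\dots,y_m$ be an orthonormal Hadamard basis, and let $k\to\infty$ with $m$ fixed. Take the block diagonal matrix with the $m$ blocks $k(1+j/m)y_jy_j^T$ and $k$ copies of each block $e_je_j^T$. Add $k^{-1}I$ to obtain $F$.

In the Hadamard basis, the squared Frobenius error is at most $km$. In an optimal basis $U$, the off-diagonal part of each $U^Ty_jy_j^TU$ therefore has squared norm at most $m/k$. So, up to signs and order, $U$ tends to the Hadamard basis. The blocks $e_je_j^T$ alone then contribute at least $2km(\sqrt m-o(1))$ to the bound. The nearest diagonal matrix has bound $2km(1+o(1))$. The matrix $\E[GG^T]=\sum_iF_i$ has distinct eigenvalues and eigenvectors $y_j$, so its eigenbasis incurs the same loss.

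All $m\times m$ blocks of a SOAP matrix with left basis $U$ are diagonal in $U$. The projection of our block diagonal $F$ onto the subspace of such matrices is an Eigen-Adam matrix, hence a SOAP matrix. So the two structures have the same points nearest to $F$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
\paragraph{Convex structures.}
Put $A_t=\sqrt tH_t/\eta$ and $A_0=0$. The standard inequality for projected gradient steps gives
\[
\sum_{t\le T}g_t^T(x_t-u)\le\frac12\sum_{t\le T}(x_t-u)^T(A_t-A_{t-1})(x_t-u)+\frac12\sum_{t\le T}g_t^TA_t^{-1}g_t .
\]
Projection onto a closed convex cone is $1$-Lipschitz. So $S_t$ is bounded and $\|S_t-S_{t-1}\|=O(1/t)$. The square root is Lipschitz on matrices $\succeq\delta I$. Thus $\|A_t-A_{t-1}\|$ and $\|A_t^{-1}\|$ are $O(t^{-1/2})$, and the regret is $O(\sqrt T)$.

\paragraph{Two nearest points.}
Let $Y_0\ne Y_1$ be the two points of $\Pi(F)$. The matrices $(Y_i+\delta I)^{1/2}$ differ, but they agree on the kernel of $F$. After relabeling, there is a unit vector $v$ in the range of $F$ such that $a_i=v^T(Y_i+\delta I)^{1/2}v$ satisfy $a_0<a_1$. Choose $\rho>1$ and $\xi>0$ with $\rho(a_0+\xi)<a_1-\xi$. On $\mathcal X=\{zv:|z|\le1\}$, with $\gamma_t=g_t^Tv$, the update \eqref{eq:opt} reads
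\[
z_{t+1}=\operatorname{clip}_{[-1,1]}\Big(z_t-\frac{\eta\gamma_t}{\sqrt t\,v^TH_tv}\Big).
\]

A \emph{block} for a matrix $A\succeq0$ consists of the $d$ columns of $A^{1/2}$, with any signs. It adds $A$ to $M_t=\sum_{s\le t}g_sg_s^T$. We alternate phases of types $i=1,0,1,0,\dots$. A phase of type $i$ has one \emph{switching} block for $CF+\kappa(Y_i-Y_{1-i})$, followed by $N_i$ \emph{regular} blocks for $dF$. Here $N_0=N$ and $N_1=\lceil\rho N\rceil$. In the very first switching block, $Y_0$ is replaced by $F$. We choose the constants $\kappa$, then $C$, then $N$ large. The range assumption lets us choose $C$ so that the switching matrices are positive semidefinite.

At a regular step of a phase of type $i$,
\[
M_t=c_tF+\kappa(Y_i-F)+E_t,\qquad\|E_t\|\le d\tr F,\qquad\limsup_t|c_t/t-1|\le(C+d)/N .
\]
Apply Lemma~\ref{lem:stab} with $X=c_tF$ and $\theta=\kappa/c_t$. It gives $\|tS_t-c_tY_i\|\le2c_td\tr F/\kappa$. So for large $\kappa$ and $N$, we have $|v^TH_tv-a_i|\le\xi$ at all late regular steps of type $i$.

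Choose the signs so that $\gamma_t\le0$ in regular blocks of type $0$ and $\gamma_t\ge0$ in those of type $1$. Each regular block has $\sum|\gamma_t|=\sigma$, where $\sigma=\|(dF)^{1/2}v\|_1>0$. Call two consecutive phases a period. Over a late period starting at time $t$, the unclipped increments of $z$ sum to at least
\[
\frac{\eta}{\sqrt t}\Big(\frac{\sigma N_0}{a_0+\xi}-\frac{\sigma N_1}{a_1-\xi}-C'-o(1)\Big),
\]
and the $\gamma_t$ sum to at least $\sigma(N_1-N_0)-C'$. The constant $C'$ accounts for the switching blocks, where $v^TH_tv\ge\sqrt\delta$, and does not depend on $N$. Take $N$ large enough that both lower bounds are positive with a fixed margin.

In each late period, either $z$ is clipped at $1$ and stays within $o(1)$ of $1$, or it increases by at least a constant times $t^{-1/2}$. These increases have a divergent sum, so $z_t\to1$. The regret against $-v$ is then
\[
\sum_{t\le T}\gamma_t(z_t+1)=2\sum_{t\le T}\gamma_t+o(T)=\Omega(T).
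\]

\paragraph{Damping-invariant structures.}
If $\cH$ is damping-invariant and not convex, the closed set $\cC=\cH+\R I$ is not convex. By Motzkin's theorem, some $X$ has two nearest points in $\cC$. Adding a large multiple of $I$ makes all three matrices positive definite, and the previous case applies. \qed

\medskip
This also verifies the negative regret entries of the table. The low-rank, Eigen-Adam and SOAP structures are damping-invariant and not convex. For the first, add two members to obtain $I_n\otimes P$ with $P$ a projector of rank $r+1$. For the other two, add two members to obtain non-commuting diagonal blocks. For the RACS and Kronecker structures, $Z_1$ and $Z_2$ are both nearest to $Z_1+Z_2$.

\subsection{Proof of Theorem~\ref{thm:list}}
Say that $\cH$ is \emph{stable} if $f(S)\in\cH$ for all $S\in\cH$ and all nondecreasing $f:[0,\infty)\to[0,\infty)$. In that case $\cP$ is the set of projectors in $\cH$.

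\paragraph{Sufficiency.}
An ordered Jordan cone is a convex structure, so it has no regret. It is stable, because a nondecreasing $f$ preserves the order constraints and multiplies the $V_a$-component of a spin factor by a nonnegative number.

Let $S$ be nearest to $F\succ0$. Since $\cH$ is a convex cone, $\ip{F-S}{T}\le0$ for $T\in\cH$, with equality at $T=S$. The matrix $S$ is a positive combination of its finitely many level projectors $P_\lambda\in\cH$, so $\ip{F-S}{P_\lambda}=0$. For $P\in\cP$,
\[
\ip{F-\lambda I}{P}\le\ip{S-\lambda I}{P}\le\ip{S-\lambda I}{P_\lambda}=\ip{F-\lambda I}{P_\lambda}.
\]
So $S$ is level-optimal, and $\cH$ is exact by Lemma~\ref{lem:level}.

\paragraph{Necessity.}
An exact structure is stable and damping-invariant by Theorem~\ref{thm:exact}(c). If it has no regret, it is convex by Theorem~\ref{thm:regret}. Its span $\cH-\cH$ contains $I$, and it is closed under squaring because $(S-T)^2=2S^2+2T^2-(S+T)^2$. So the span is a Jordan algebra $\bigoplus_aJ_a$, in which $\cH$ has non-empty interior.

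The set $\cP$ is closed under joins and meets of ranges, since $P\vee Q=\one{P+Q>0}$ and $P\wedge Q=\one{P+Q\ge2}$. These operations act separately on each ideal. By finite dimension, arbitrary joins and meets reduce to finite ones.

For $a\ne b$, write $a\lhd b$ if $\lambda_{\max}(S_a)\le\lambda_{\min}(S_b)$ for all $S\in\cH$. This is a strict partial order, because a cycle would confine $\cH$ to a proper subspace of its span. Let $\cP_a=\{P_a:P\in\cP\}$.

\emph{Separating two ideals.} Suppose that $a\ne b$ and that $a\lhd b$ fails. Some interior point $S$ of $\cH$ has $\lambda_{\max}(S_a)>\lambda_{\min}(S_b)$. A level projector $P$ of $S$ between these values has $P_a\ne0$ and $P_b\ne E_b$. Let $\alpha$ and $\beta$ be automorphisms of $J_a$ and $J_b$ near the identity. Applying them to $S_a$ and $S_b$ keeps $S$ in $\cH$. So $\cP$ has a member with components $\alpha P_a$ and $\beta P_b$.

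The join of these $\alpha P_a$ is $E_a$. To see this, suppose that they all annihilate a vector $x$. By analyticity, $(\alpha P_a)x=0$ on the whole identity component of the automorphism group. Since $P_a$ dominates a minimal projector, transitivity shows that every minimal projector of $J_a$ annihilates $x$. Hence $E_ax=0$.

The same argument for $E_b-P_b$ shows that the meet of the $\beta P_b$ is $0$. Taking the meet over $\beta$ and then the join over $\alpha$ gives $Q\in\cP$ with $Q_a=E_a$ and $Q_b=0$.

\emph{Assembling projectors.} Let $P\in\cP$ with $P_a\ne0$. Take the meet of $P$ with the projectors $Q$ just constructed, over all $b\neq a$ for which $a\lhd b$ fails. The order forces the remaining components to be units, so
\[
P_a+\sum_{b:\,a\lhd b}E_b\in\cP .
\]
Any projector of the algebra that satisfies the order constraints and has its components in the sets $\cP_a$ is a join of such projectors. It therefore lies in $\cP$.

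\emph{Identifying $\cP_a$.} For a scalar ideal, $\cP_a=\{0,E_a\}$. For a spin factor, let $K_a$ be the set of $V_a$-components of members of $\cH$. It is a convex cone with non-empty interior. By stability, $X\ne0$ lies in $K_a$ if and only if $(E_a+X/|X|)/2\in\cP_a$. Since $\cP_a$ is compact, $K_a$ is closed.

For an ideal of rank $r\ge3$, identify its projectors with the subspaces of a projective space of dimension $r-1\ge2$. The set $\cP_a$ is closed under joins and meets. It contains a non-empty open set $O$ of points, namely the top eigenlines of $S_a$ for interior points $S$ at which that eigenvalue is simple. Given any point $x$, choose $y,y'\in O$ such that $x,y,y'$ are not collinear. The line $x\vee y$ contains a second point of $O$, so it belongs to $\cP_a$. So does $x\vee y'$, and so does their meet $x$. Thus $\cP_a$ contains all projectors of $J_a$.

By construction, $\cH$ is contained in the ordered Jordan cone defined by $\lhd$ and the $K_a$. Conversely, we have shown that all level projectors of any member of that cone lie in $\cP\subseteq\cH$. The member is a nonnegative combination of them, so it lies in $\cH$. \qed

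\subsection{Proof of Proposition~\ref{prop:dim}}
By Theorem~\ref{thm:regret}, $\cH$ is convex. Let $\mathcal L$ be its span, and suppose that $S\in\cH$ has a one-dimensional kernel spanned by $x$. We claim that $xx^T\in\mathcal L$. Otherwise there is $Y\perp\mathcal L$ with $x^TYx>0$. For small $t>0$, the matrix $F=S+tY$ is positive definite and its nearest point is the singular matrix $S$. The ratio would then be infinite.

For unit vectors $u,w$, the matrix $(I_n-uu^T)\otimes I_m+I_n\otimes(I_m-ww^T)$ has kernel spanned by $u\otimes w$. By convexity, it lies in $\cH$ when $u$ and $w$ are coordinate vectors in case (i), when $u$ is a coordinate vector in case (ii), and always in case (iii). The corresponding matrices $uu^T\otimes ww^T$ span spaces of the stated dimensions. \qed

\subsection{Proof of Theorem~\ref{thm:layer}}
\paragraph{Nested projectors are the worst case.}
For any projectors $P_1,\dots,P_J$, the matrix $K\succeq I/h_J$ in \eqref{eq:K} satisfies
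\begin{equation}\label{eq:sep}
\tr K^{-1}+\ip{F}{K}\le dh_0+\frac{\tr F}{h_J}+\sum_jw_j\,\ell_{\lambda_j}(F,P_j),
\end{equation}
with equality if $P_1\succeq\dots\succeq P_J$. To prove this, take a unit eigenvector $v$ of $K$ and put $p_j=v^TP_jv\in[0,1]$. Its eigenvalue is $k=h_0^{-1}-\sum_jw_jp_j$.

For fixed $k$, the quantity $h_0+\sum_jw_j\lambda_jp_j$ is smallest when the $p_j$ are filled in order, because $\lambda_j$ increases with $j$. Since $w_j\lambda_j=h_j-h_{j-1}$, this smallest value is the piecewise linear interpolant of $1/k$ at the nodes $1/h_j$. By convexity it is at least $1/k$. Summing over an eigenbasis gives
\[
\tr K^{-1}\le dh_0+\sum_jw_j\lambda_j\tr P_j .
\]
Adding $\ip{F}{K}$ proves \eqref{eq:sep}. For nested projectors, use a common eigenbasis. Then $(p_j)$ has the form $(1,\dots,1,0,\dots,0)$, and equality holds.

\paragraph{Rounding a competitor.}
Let $S\in\cH^\circ$, and clip the eigenvalues of $S^{1/2}$ to $[h_0,h_J]$. This increases the bound by at most
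\[
dh_0+\frac{\tr F}{h_J}\le\epsilon\sqrt{\tr F}\le\frac\epsilon2B(F,S),
\]
where we used $B(F,S)\ge2\tr F^{1/2}$.

Next draw one uniform variable $\zeta\in(0,1)$. If a clipped eigenvalue $y\in[h_{j-1},h_j]$ has $y^{-1}=(1-\theta)h_{j-1}^{-1}+\theta h_j^{-1}$, round it to $\hat y=h_j$ when $\theta>\zeta$ and to $\hat y=h_{j-1}$ otherwise. Then
\[
\E\hat y^{-1}=y^{-1},\qquad\frac{\E\hat y}{y}=1+\frac{\theta(1-\theta)\epsilon}{1+\sqrt\epsilon}\le1+\frac\epsilon4 .
\]
So for some $\zeta$, the rounded matrix $\hat H$ satisfies
\[
B(F,\hat H^2)\le(1+\epsilon/2)(1+\epsilon/4)B(F,S)\le(1+\epsilon)B(F,S).
\]

Since $\hat H$ is a nondecreasing function of $S$, the projectors $Q_j=\one{\hat H\ge h_j}$ are nested and lie in $\cP$. For them, \eqref{eq:K} gives $\hat H^{-1}$, and the right side of \eqref{eq:sep} equals $B(F,\hat H^2)$. All its terms are nonnegative, and $\ell_{\lambda_j}(F,P_j)\le\alpha\,\ell_{\lambda_j}(F,Q_j)$. Hence $B(F,K^{-2})\le\alpha(1+\epsilon)B(F,S)$. \qed

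\end{document}
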